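\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Almost Every Echo State Network Is a Universal Emulator\\ Under Linear State Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An echo state network (ESN) is cheap to train because its internal weights stay fixed. Ehlers, Nurdin and Soh proposed adding a trained linear function of the state to its scalar input, and showed that this almost always lowers the training cost. We prove that this single loop can reproduce the effect of training all the weights of a network, at the price of a constant factor in size and a slower data rate. Almost every ESN with $n$ nodes emulates, to any accuracy, every continuously differentiable input-driven system of dimension at most a fixed multiple of $n$. The data are held and passed through one fixed mask, and both the feedback and the readout are linear. The number of nodes depends neither on the accuracy nor on the complexity of the target, and it is optimal up to a constant factor. Exponentially convergent targets are tracked for all time, with the echo state property on a neighborhood of the rest state. The result extends to any smooth reservoir that satisfies two explicit nondegeneracy conditions. In the proof, pole placement reduces the reservoir to a scalar differential equation containing one square, and resonances among the poles wire that square into an arbitrary circuit.
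\end{abstract}

\maketitle

\section{Introduction}

A reservoir computer processes a signal $v_k$ with a dynamical system that is never trained,
\begin{align}
x_{k+1}&=f(x_k,v_k),\label{eq:res}\\
\hat y_k&=W^\top x_k+C,\label{eq:out}
\end{align}
and fits only $W$ and $C$ to the task. In an echo state network (ESN), $f(x,v)=\sigma(Ax+Bv)$ for a random matrix $A$ and a random vector $B$ \cite{JH}. In physical reservoir computing, $f$ describes a device whose interior may be inaccessible \cite{Tanaka}. ESNs are universal as a class \cite{GO}, but the outputs of any one of them lie in a linear space of dimension at most $n+1$, where $n$ is the number of nodes.

Ehlers, Nurdin and Soh \cite{ENS} proposed to enlarge this repertoire from the outside, by adding a trained signal $V^\top x_k$ to the input. This replaces $A$ by $A+BV^\top$. They showed that some $V$ almost always lowers the training cost, and in benchmarks they found the gain comparable to doubling $n$. Their aim was to obtain the benefits of training a reservoir without modifying it, and they closed by asking for a measure of the computing power of a given pair $(A,B)$. This raises the question studied here: which systems can one fixed reservoir be turned into by the choice of $V$?

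Several earlier results show that feedback is powerful when more is allowed to vary. In \cite{MJS}, suitable fixed continuous-time systems of dimension $n$ emulate every scalar differential equation of order $n$ with an additive input. There the feedback and the readout are nonlinear functions chosen for the target, so the nonlinearity of the target is supplied from outside the reservoir. In \cite{SA}, linear feedback is trained numerically to generate a wide range of patterns. In \cite{GGO}, a random network feeds back an estimate of the entire target state and approximates sufficiently regular systems with error $O(n^{-1/2})$. In \cite{HHD}, a sufficiently large ESN with a specially structured matrix reproduces structurally stable autonomous dynamics. In \cite{Beiran}, networks of rank $m$ with sufficiently many populations approximate $m$-dimensional flows. In these last three results, the size of the network depends on the particular target and on the accuracy. The recent papers \cite{KPB,SP} describe what feedback achieves in linear reservoirs, where the closed loop remains linear.

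In this work the reservoir is generic and is fixed before the target and the accuracy are given. The feedback is linear and scalar, and it shares the input channel, as in \cite{ENS}. We prove that such a reservoir emulates every $C^1$ system of dimension $m$ as soon as $n$ exceeds a constant multiple of $m$. Fewer than $m$ nodes do not suffice. Up to a constant factor, the computing power of almost every $(A,B)$ under feedback is therefore measured by $n$ alone. To our knowledge, no universality theorem of this kind was known for linear feedback.

The theorem has three limitations. First, each data sample is held for many reservoir steps and passed through a mask, as is common in time-multiplexed reservoirs \cite{App}. The shape of the mask is the same for all reservoirs and targets. Second, the closed loop is convergent on a neighborhood of its rest state, and need not be convergent globally. Third, the theorem concerns expressive power. It gives no bound on the holding time or on the precision required of $V$ and $W$.

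The proof draws on several known ideas. The rescaling in Lemma~\ref{lem:square} is a forced, discrete-time form of the one used for nilpotent singularities \cite{BIR}. Prescribed dynamics have been realized in other classes of equations \cite{FM,Vak}, where the nonlinearity or a full coupling matrix can be chosen. Our notion of emulation resembles the renormalized iterates of \cite{Turaev}. Connections between oscillators are created by external tones in \cite{HI}, and frequencies serve as neurons in \cite{Akrout}. The one-way couplings of Lemma~\ref{lem:net} are related to back-action evasion \cite{TC} and lead to the classical cotangent lift, used for universality in \cite{Tao}. Lemma~\ref{lem:small} adapts Boshernitzan's universal formula \cite{Bosh} and Branicky's clocked equations \cite{Bran}. The main new step is to obtain an arbitrary directed circuit from one fixed square, using the positions of the poles.

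The paper is organized as follows. Section~\ref{sec:theory} describes the feedback scheme and defines emulation. Section~\ref{sec:main} states and proves the main theorem and derives its consequences. Section~\ref{sec:limits} proves two obstructions, and Section~\ref{sec:end} concludes.

We write $|\cdot|$ for the maximum norm and its operator norm, $\|\cdot\|$ for the spectral norm, and $\mathbb I$ for an identity matrix. The entrywise product of vectors is $\circ$, and the imaginary unit is $\ii$. The sigmoid $\sigma(t)=(1+e^{-t})^{-1}$ acts entrywise. Data take values in $I=[-1,1]$. A dot and the symbol $\partial$ both denote $d/d\tau$.

\section{Theory of Emulation with State Feedback}\label{sec:theory}

\subsection{Reservoirs and Their Rest States}

A \emph{reservoir} is a smooth map $f:\R^n\times\R\to\R^n$ with a rest point, $f(x^*,v^*)=x^*$. For an ESN we assume the usual convergence condition $\|A\|<4$ and take $v^*=0$. Then $f(\cdot,0)$ is a contraction, and $x^*$ is its unique fixed point.

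Let $J=D_xf$ and $\mathbf b=D_vf$ at the rest point. Suppose that $(J,\mathbf b)$ is controllable, meaning that $\mathbf b,J\mathbf b,\dots,J^{n-1}\mathbf b$ are independent. By the controller form of $(J-\mathbb I,\mathbf b)$ \cite{Sontag}, there are a unique vector $V_0$ and a unique basis $e_1,\dots,e_n$ with
\begin{equation}\label{eq:brun}
(J+\mathbf bV_0^\top)e_i=e_i+e_{i-1},\qquad e_0=0,\qquad e_n=\mathbf b.
\end{equation}
Write $x=x^*+\sum_i\xi_ie_i$ and $v=v^*+V_0^\top(x-x^*)+w$. One step of the reservoir becomes
\begin{equation}\label{eq:normal}
\xi_i^+=\xi_i+\xi_{i+1}+Q_i(\xi,w)\quad(i<n),\qquad \xi_n^+=\xi_n+w+Q_n(\xi,w),
\end{equation}
where $Q$ and its first derivatives vanish at the origin. We call the reservoir \emph{nondegenerate} if $(J,\mathbf b)$ is controllable and the Taylor coefficient $\alpha$ of $\xi_1^2$ in $Q_n$ is nonzero.

\subsection{Feedback with a Fixed Input Mask}

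Fix smooth, nonnegative, $1$-periodic functions $\chi_1,\chi_2,\chi_3$. On $[0,1]$, let $\chi_r$ have integral one and support inside the $r$th third of the interval. Define five \emph{sources} and a set of reserved frequencies by
\[
U(\tau,u)=\big(1,u,\chi_1(\tau),\chi_2(\tau),\chi_3(\tau)\big),\qquad
\mathcal F=\{100^l,\ 10\cdot100^l,\ 11\cdot100^l:\ l\ge1\}.
\]
Our \emph{mask} is the smooth function
\begin{equation}\label{eq:mask}
\phi(\tau,\theta,u)=\sum_{r=1}^5U_r(\tau,u)\cos(100^r\theta)+\sum_{\omega\in\{2,4,6,\dots\}\setminus\mathcal F}2^{-\omega}\cos(\omega\theta).
\end{equation}
It is affine in $u$. We denote its coefficient of $\cos(\omega\theta)$ by $\phi_\omega(\tau,u)$.

Each data sample $u_j\in I$ is held for a \emph{frame} of $R$ steps, and the reservoir receives
\begin{equation}\label{eq:loop}
v_k=V^\top x_k+\tilde u_k,\qquad
\tilde u_k=v^*-V^\top x^*+\eta\,\phi\Big(\frac kR,\frac{2\pi Mk}R,u_{\lfloor k/R\rfloor}\Big).
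\end{equation}
This is the feedback rule of \cite{ENS} applied to the masked input $\tilde u_k$. The free parameters are the vector $V$, the input gain $\eta\in\R$, and the positive integers $R$ and $M$. By periodicity,
\[
x_{R(j+1)}-x^*=\Psi(x_{Rj}-x^*,u_j)
\]
for a map $\Psi$ that does not depend on $j$. We call it the \emph{frame map}. The readout \eqref{eq:out} is taken once per frame.

\subsection{Emulation}

A \emph{system} of dimension $m$ is a map $\Phi(z,u)\in\R^m$, defined on a relatively open subset of $\R^m\times I$, such that $\Phi$ and $D_z\Phi$ are continuous. It generates the dynamics $z_{j+1}=\Phi(z_j,u_j)$.

A family $\mathcal C$ of systems \emph{emulates} $\Phi$ if the following holds. For every compact subset $\mathcal K$ of the domain of $\Phi$ and every $\varepsilon>0$, there are a member $\Psi\in\mathcal C$, of some dimension $N\ge m$, and a linear isomorphism $T:\R^m\times\R^{N-m}\to\R^N$ such that
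\begin{equation}\label{eq:emul}
T^{-1}\Psi(T(z,\zeta),u)=(\Phi(z,u),0)+\Delta(z,\zeta,u),\qquad |\Delta|+|D_{(z,\zeta)}\Delta|\le\varepsilon
\end{equation}
whenever $(z,u)\in\mathcal K$ and $|\zeta|\le1$. Thus $m$ linear readouts follow the target, and the remaining coordinates are almost erased at each application of $\Psi$.

\section{Universal Emulation by an ESN with Feedback}\label{sec:main}

\begin{theorem}[Universality of linear feedback for a fixed reservoir]\label{thm:main}
Let $m\ge1$ and $n\ge2640(m+1)$. The frame maps of any nondegenerate reservoir of dimension $n$ emulate every $C^1$ map $\Phi:\R^m\times\R\to\R^m$, restricted to $u\in I$. This remains true if $V$ is confined to an arbitrary neighborhood of $V_0$.

Among the pairs $(A,B)$ with $\|A\|<4$, those whose ESN is nondegenerate form an open set of full Lebesgue measure.
\end{theorem}

The exceptional set does not depend on the target. We have not tried to optimize the constant. The proof passes through the following families, defined below, each of which emulates the members of the next:
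\begin{center}
frame maps $\to$ equations with one square $\to$ resonant systems\\ $\to$ networks $\to$ programs $\to$ $C^1$ maps.
\end{center}

\subsection{Preliminary Definitions and Limit Relations}

The \emph{period map} of a differential equation $\dot z=F(z,\tau,u)$ sends $(z(0),u)$ to $z(1)$. Its domain is the open set on which the solution exists up to time $1$. When we speak of emulation for differential equations, we mean emulation for their period maps.

We use the following standard consequence of Gronwall's inequality. If vector fields converge with their first state derivatives, uniformly on bounded sets, then their period maps converge with their first state derivatives, uniformly on compact subsets of the limiting domain.

\begin{lemma}[Composition and limits of emulations]\label{lem:comp}
\textup{(a)} If $\mathcal C$ emulates $\Phi$ and $\mathcal C'$ emulates every member of $\mathcal C$, then $\mathcal C'$ emulates $\Phi$.

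\textup{(b)} Suppose that systems $\Psi_l(z,\zeta,u)$ converge with their first state derivatives to $(\Phi(z,u),\Gamma(z,u))$. Suppose the convergence is uniform when $(z,u)$ lies in a compact subset of the domain of $\Phi$ and $\zeta$ is bounded. Then $\{\Psi_l\}$ emulates $\Phi$. The variable $\zeta$ may be absent.
\end{lemma}

\begin{proof}
(a) Choose $\Psi,T$ for $\mathcal K$ and $\varepsilon/2$. Then choose $\Psi',T'$ that emulate $\Psi$ with tolerance $\varepsilon'$ on the compact set $\{(T(z,\zeta),u):(z,u)\in\mathcal K,\ |\zeta|\le1\}$. With the isomorphism $T'(T\oplus\mathbb I)$, the total error is at most $\varepsilon/2+c\varepsilon'$, where $c$ depends only on $T$.

(b) With $T(z,\zeta)=(z,r\zeta)$, the conjugated maps converge to $(\Phi,\Gamma/r)$. Take $r$ large, and then $l$ large.
\end{proof}

Part (a) allows us to take one limit at a time, with all earlier parameters fixed. We use it without further comment. The next lemma is a form of Tikhonov's theorem.

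\begin{lemma}[Elimination of fast variables]\label{lem:fast}
Let $F,G,g$ be smooth, and let $\mathsf D$ be a diagonal matrix with positive diagonal. The equations
\[
\dot z=F(z,\zeta,\tau,u),\qquad \dot\zeta=\Lambda\mathsf D\,\big(g(z,\tau,u)-\zeta\big)+G(z,\zeta,\tau,u),\qquad \Lambda>0,
\]
emulate the reduced equation $\dot z=F(z,g(z,\tau,u),\tau,u)$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the reduced period map. Let $(z(0),u)$ range over a compact subset of its domain, and $\zeta(0)$ over a bounded set. Put $e=\zeta-g(z,\tau,u)$, and let $\bar e$ bound $|e(0)|$.

As long as $|e|\le \bar e+1$ and $z$ is within distance $1$ of the reduced solution, we have $\dot e=-\Lambda\mathsf De+O(1)$. Hence $|e(\tau)|\le \bar e\exp(-c\Lambda\tau)+O(1/\Lambda)$ for some $c>0$, and $\int|e|\,d\tau=O(1/\Lambda)$. By Gronwall's inequality, $z$ differs from the reduced solution by $O(1/\Lambda)$. For large $\Lambda$ the two assumed bounds therefore persist up to time $1$, and the period map converges uniformly to $(\Phi,g(\Phi,1,u))$.

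The equation together with its variational equation has the same form. Its slow variables are $(z,\delta z)$, and its fast variables relax to $(g,D_zg\,\delta z)$. The same argument thus gives convergence of the first derivatives. Now apply Lemma~\ref{lem:comp}(b).
\end{proof}

\subsection{Lemmas for Reducing the Reservoir to One Square}

\begin{lemma}[Nondegeneracy of almost every ESN]\label{lem:generic}
For $n\ge2$, the degenerate pairs in $\{(A,B):\|A\|<4\}$ form a relatively closed set of measure zero.
\end{lemma}

\begin{proof}
Put $\Sigma=\operatorname{diag}\sigma'(Ax^*)$, so that $J=\Sigma A$, $\mathbf b=\Sigma B$ and $\|J\|<1$. By the implicit function theorem, $x^*$ is real analytic in $A$. Define $r_i=(\mathbb I-J)^{-i}\mathbf b$. Controllability is equivalent to
\[
\Delta_1:=\det[r_1,\dots,r_n]\ne0.
\]
Assume this holds. Equation \eqref{eq:brun} gives $(\mathbb I-J)e_i=(V_0^\top e_i)\mathbf b-e_{i-1}$. By induction, $e_1,\dots,e_i$ and $r_1,\dots,r_i$ have the same span for each $i$.

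Along the line $x=x^*+\xi_1e_1$, $w=0$, the argument of $\sigma$ changes by $\xi_1(A+BV_0^\top)e_1=\xi_1\Sigma^{-1}e_1$. The quadratic term of $f$ along this line is therefore $\frac12\xi_1^2\,\beta\circ e_1\circ e_1$, where $\beta=(\sigma''/\sigma'^2)(Ax^*)$. It follows that $\alpha\neq0$ exactly when
\[
\Delta_2:=\det[r_1,\dots,r_{n-1},\beta\circ r_1\circ r_1]\ne0.
\]

The product $\Delta_1\Delta_2$ is real analytic on a connected open set, so it suffices to show that it is not identically zero. Take $A$ diagonal, with small, distinct, positive entries $a_i$. Then $\beta_i\ne0$, because $a_ix_i^*>0$. The entry $J_{ii}$ is a function of $a_i$ with derivative $1/4$ at zero, so the numbers $t_i=(1-J_{ii})^{-1}$ are distinct. We have
\[
\Delta_1=\Big(\prod_i\mathbf b_i\Big)\det[t_i,\dots,t_i^n],\qquad
\Delta_2=\Big(\prod_i\mathbf b_i\Big)\det[t_i,\dots,t_i^{n-1},\beta_it_i^2\mathbf b_i],
\]
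where the brackets display the $i$th row. The first determinant is nonzero by Vandermonde's formula. Expanding the second along its last column gives a linear form in $\mathbf b$ with nonzero coefficients. Thus $\Delta_1\Delta_2\ne0$ for some $B$.
\end{proof}

Every nondegenerate reservoir reduces to the same family of \emph{equations with one square},
\begin{equation}\label{eq:square}
P(\partial)X=X^2+\gamma\,\phi(\tau,2\pi M\tau,u).
\end{equation}
Here $X$ is a real scalar, $P$ is a real monic polynomial of positive degree, $\gamma$ is real, and $M$ is a positive integer. The state is $(X,\partial X,\dots,\partial^{\deg P-1}X)$.

\begin{lemma}[Reduction by pole placement]\label{lem:square}
The frame maps of a nondegenerate reservoir of dimension $n$, with $V$ in any given neighborhood of $V_0$, emulate every equation \eqref{eq:square} with $\deg P\le n$.
\end{lemma}

\begin{proof}
First let $P(s)=s^n+\sum_{i<n}P_is^i$. In \eqref{eq:normal}, put
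\[
\xi_i=\alpha^{-1}R^{-(n+i-1)}X_i,\qquad
w=\alpha^{-1}R^{-2n}\Big(\gamma\phi-\sum_{i=1}^nP_{i-1}X_i\Big),
\]
with $\phi$ evaluated as in \eqref{eq:loop}. Then $w=\alpha^{-1}R^{-2n}\gamma\phi-\sum_iP_{i-1}R^{i-1-n}\xi_i$. This is the rule \eqref{eq:loop} with $\eta=\alpha^{-1}R^{-2n}\gamma$ and $V=V_0+O(1/R)$.

For bounded $(X_1,\dots,X_n)$, Taylor's theorem gives
\[
Q_i=O(R^{-2n}),\qquad Q_n=\alpha^{-1}R^{-2n}X_1^2+O(R^{-2n-1}).
\]
The same remainder estimates hold for first derivatives in the $X_i$. One step therefore reads
\begin{align*}
X_i^+&=X_i+R^{-1}X_{i+1}+O(R^{-2})\qquad(i<n),\\
X_n^+&=X_n+R^{-1}\Big(X_1^2+\gamma\phi-\sum_iP_{i-1}X_i\Big)+O(R^{-2}).
\end{align*}
Up to $O(R^{-2})$, this is Euler's scheme for \eqref{eq:square} with step $1/R$, and its derivative is Euler's scheme for the variational equation. By the discrete Gronwall inequality, the composition of $R$ steps converges to the period map, together with its first derivatives, as $R\to\infty$.

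It remains to show that equations of order $\deg P+1$ emulate \eqref{eq:square}. By Lemma~\ref{lem:fast}, it is emulated by
\[
P(\partial)X=\zeta,\qquad \dot\zeta=\Lambda(X^2+\gamma\phi-\zeta).
\]
For $\tilde X=\Lambda X$, this is $(\partial+\Lambda)P(\partial)\tilde X=\tilde X^2+\Lambda^2\gamma\phi$, up to a linear change of state.
\end{proof}

\subsection{Lemmas for Building Circuits from Resonances}

Let $\Omega$ be a finite set of positive integers. For $\omega\in\Omega$ put
\begin{equation}\label{eq:kappa}
\kappa_\omega=2\omega\prod_{\omega'\in\Omega\setminus\{\omega\}}(\omega'^2-\omega^2),\qquad
\operatorname{sgn}\kappa_\omega=(-1)^{\#\{\omega'\in\Omega:\ \omega'<\omega\}}.
\end{equation}
A \emph{resonant system} has complex states $c_\omega$, $\omega\in\Omega$, and real parameters $\mu_\omega$ and $\Lambda$. Its equations are
\begin{equation}\label{eq:reson}
\kappa_\omega(\dot c_\omega-\mu_\omega c_\omega)=\sum_{\omega'+\omega''=\omega}c_{\omega'}c_{\omega''}-2\sum_{\omega'-\omega''=\omega}c_{\omega'}\bar c_{\omega''}+\Lambda\phi_\omega(\tau,u),
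\end{equation}
where the sums run over ordered pairs from $\Omega$.

\begin{lemma}[Averaging over the carriers]\label{lem:avg}
Equations \eqref{eq:square} of order $2\,\#\Omega$ emulate \eqref{eq:reson}.
\end{lemma}

\begin{proof}
Let $P$ have the roots $s_\omega=\mu_\omega+2\pi\ii M\omega$ and their conjugates. Put $Z=(2\pi M)^{2\#\Omega-1}$ and $\gamma=-2\Lambda Z^2$. The roots are simple, and $P'(s_\omega)=\ii Z(\kappa_\omega+O(1/M))$.

The relations $\partial^rX=\sum_\omega2\operatorname{Re}(s_\omega^rY_\omega)$, for $0\le r<\deg P$, define linear coordinates $Y_\omega$. By the partial fraction expansion of $1/P$,
\[
\dot Y_\omega=s_\omega Y_\omega+(X^2+\gamma\phi)/P'(s_\omega).
\]
Set $\theta=2\pi M\tau$ and $Y_\omega=\ii Zc_\omega e^{\ii\omega\theta}$. This change of coordinates is the same at $\tau=0$ and at $\tau=1$. It gives
\[
\dot c_\omega=\mu_\omega c_\omega-\frac{e^{-\ii\omega\theta}}{\kappa_\omega+O(1/M)}
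\bigg[\Big(\sum_{\omega'}\big(\ii c_{\omega'}e^{\ii\omega'\theta}-\ii\bar c_{\omega'}e^{-\ii\omega'\theta}\big)\Big)^2-2\Lambda\phi\bigg].
\]
The right side has the form $F(c,\tau,\theta,u)+O(1/M)$, where $F$ is smooth and $2\pi$-periodic in $\theta$. Its mean $\langle F\rangle$ over $\theta$ is the vector field of \eqref{eq:reson}.

Let $H=\int_0^\theta(F-\langle F\rangle)\,d\theta'$, and substitute $c=\tilde c+H(\tilde c,\tau,\theta,u)/(2\pi M)$. This substitution is the identity at $\tau=0$ and at $\tau=1$. It turns the vector field into $\langle F\rangle+O(1/M)$ on bounded sets, with the same estimate for first state derivatives. Let $M\to\infty$.
\end{proof}

The coefficients in \eqref{eq:reson} cannot be chosen freely, and each interaction acts on all three of its participants. We will nevertheless obtain directed circuits with arbitrary weights.

A \emph{network} has real variables $q_j$, indexed by finitely many integers $j\ge6$, and sources $q_r=U_r$ for $r\le5$. Some variables are grouped into disjoint triples $(a,b,h)$, where $h$ is called the \emph{head}. The equations $\dot q=F(q,U)$ are
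\begin{equation}\label{eq:net}
\dot q_j=\sum_iL_{ji}q_i+\begin{cases}q_aq_b&\text{if $(a,b,j)$ is a triple},\\0&\text{otherwise},\end{cases}
\end{equation}
where $i$ runs over variables and sources. There is a \emph{link} $i\to j$ if $i\ne j$ and $L_{ji}\ne0$. Two indices are \emph{linked} if there is a link between them in either direction. We require:
\begin{itemize}
\item[(N1)] No two indices have links in both directions.
\item[(N2)] No two members of a triple are linked.
\item[(N3)] No index is linked to two members of the same triple.
\end{itemize}

\begin{lemma}[Directed networks from resonances]\label{lem:net}
A network with $n_v$ variables and $n_l$ links is emulated by resonant systems with $\#\Omega\le4(n_v+n_l)+10$.
\end{lemma}

\begin{proof}
\emph{Step 1: frequencies.} Divide the indices into \emph{blocks}, each of which is a triple or a single remaining index. Number the blocks so that source $r$ is block $r$. Give block $l$ two new basis vectors $\epsilon_l,\epsilon_l'$ of an integer lattice. A single index $i$ in block $l$ receives the vector $\rho_i=\epsilon_l$. A triple receives
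\[
\rho_a=\epsilon_l,\qquad\rho_b=\epsilon_l',\qquad\rho_h=\epsilon_l+\epsilon_l'.
\]
Let $\mathcal R$ be the set of all $\pm\rho_i$. Let $\mathcal P$ consist of the vectors $\pm\rho_i\pm\rho_j$ for linked $i,j$, and the vectors $\pm2\rho_j$ for variables $j$.

By (N2), a vector of the first kind is nonzero in exactly two blocks. Hence $\mathcal P$ is disjoint from $\mathcal R$, and each element of $\mathcal P$ is an unordered sum of two elements of $\mathcal R$ in exactly one way. For the doubled vectors, this follows by inspecting the six vectors $\pm\epsilon_l,\pm\epsilon_l',\pm(\epsilon_l+\epsilon_l')$.

Map the lattice to $\mathbb Z$ by $\epsilon_l\mapsto100^l$ and $\epsilon_l'\mapsto10\cdot100^l$. A nonzero vector with coordinates in $[-9,9]$ has nonzero image. The map therefore creates no new relation $x=y$ or $x+y=z$ among elements of $\mathcal R\cup\mathcal P$. Let $\omega_i$ be the image of $\rho_i$, and call the positive images of elements of $\mathcal P$ the \emph{pumps}. The pumps are even and lie outside $\mathcal F$. By \eqref{eq:mask}, $\phi_\omega$ is a positive constant at a pump, equals $U_r$ at source $r$, and vanishes at a variable.

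\emph{Step 2: resonances.} Fix a variable $j$. We list all solutions of $x+y=\rho_j$ with $x,y\in\mathcal R\cup\mathcal P$.

If $x,y\in\mathcal R$, both lie in the block of $j$. The relation is then a rearrangement of $\rho_a+\rho_b=\rho_h$ for a triple containing $j$.

If $x\in\mathcal R$ and $y\in\mathcal P$, then $y=\rho_j+(-x)$. By uniqueness of this representation, either $y=2\rho_j$, or $y=\rho_j\pm\rho_i$ with $i$ linked to $j$.

There is no solution with $x,y\in\mathcal P$. If both are doubled vectors, their sum has even coordinates. If exactly one is doubled, the sum is nonzero in both blocks of the other. If neither is doubled, they must occupy the same two blocks and cancel in one of them. Then $x=t+r$ and $y=-t+r'$, with $t,r,r'\in\mathcal R$ and $r+r'=\rho_j$. This forces $r$ and $r'$ to belong to different members of a triple. Both members are linked to the index of $t$, contrary to (N3).

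\emph{Step 3: pump amplitudes.} Fix $K>\max_j|L_{jj}|$ and $\delta>0$. Write $\kappa_i=\kappa_{\omega_i}$ and $c_i=c_{\omega_i}$. We will arrange that every $\kappa_i$ is positive. Put $d_h=2\delta^2/\kappa_h$ for heads and $d_i=\delta$ for all other indices. For variables $j$, define
\[
G_{ji}=\kappa_jd_jL_{ji}/d_i\quad(i\ne j),\qquad G_{jj}=\kappa_j(L_{jj}+K).
\]
We want the sources and pumps to have the real amplitudes
\begin{equation}\label{eq:pumps}
\begin{gathered}
c_r=\delta U_r,\qquad c_{2\omega_j}=-\tfrac12G_{jj},\\
c_{\omega_i+\omega_j}=-\tfrac14G_{ji},\qquad
c_{|\omega_j-\omega_i|}=\tfrac14\operatorname{sgn}(\omega_j-\omega_i)G_{ji}\qquad\text{for each link }i\to j.
\end{gathered}
\end{equation}
By (N1) and Step 1, each pump is assigned exactly one value. The signs of these values do not depend on $K$, on $\delta$, or on the magnitudes of the $\kappa_i$.

Let $\Omega$ contain all the $\omega_i$ and all the pumps. Go through these even integers in increasing order, adding the odd \emph{spacer} $\omega-1$ to $\Omega$ whenever this is needed to give $\kappa_\omega$ a prescribed sign. By \eqref{eq:kappa}, we can make every $\kappa_i$ positive and give $\kappa_\omega$, at each pump, the sign of its value in \eqref{eq:pumps}. There are $2(n_v+n_l)+5$ even frequencies, so $\#\Omega$ satisfies the stated bound.

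Take $\mu_\omega=-K$ at the variables. At the other frequencies take $\mu_\omega=-\Lambda\lambda_\omega$ with $\lambda_\omega>0$. By Lemma~\ref{lem:fast}, each of these other amplitudes may be replaced by $\phi_\omega/(\kappa_\omega\lambda_\omega)$. At a spacer this is zero. At the sources and pumps, our choice of signs lets us select $\lambda_\omega$ to obtain \eqref{eq:pumps}.

The two pumps of a link $i\to j$ now contribute $\frac12G_{ji}(\bar c_i+c_i)$ to the equation for $c_j$. If $i$ is a variable, they also contribute $\frac12G_{ji}(\bar c_j-c_j)$ to the equation for $c_i$. The pump $2\omega_j$ contributes $G_{jj}\bar c_j$ to the equation for $c_j$. By Step 2, the reduced equations are exactly
\begin{equation}\label{eq:reduced}
\kappa_j(\dot c_j+Kc_j)=\sum_iG_{ji}\operatorname{Re}c_i-\ii\sum_{i\ge6}G_{ij}\operatorname{Im}c_i+N_j.
\end{equation}
Here $N_h=2c_ac_b$, $N_a=-2c_h\bar c_b$ and $N_b=-2c_h\bar c_a$ for each triple, and $N_j=0$ otherwise. Real parts travel forward along the links, while imaginary parts travel backward.

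\emph{Step 4: removal of the backward signals.} Introduce real coordinates by
\[
c_j=d_jq_j+\ii\,\delta^4p_j/(\kappa_jd_j).
\]
The real and imaginary parts of \eqref{eq:reduced} become
\[
\dot q_j=\sum_iL_{ji}q_i+\frac{\operatorname{Re}N_j}{\kappa_jd_j},\qquad
\dot p_j=-2Kp_j-\sum_{i\ge6}L_{ij}p_i+\frac{d_j\operatorname{Im}N_j}{\delta^4}.
\]
In a triple we have $c_a=\delta(q_a+\ii\delta^2p_a/\kappa_a)$, the same formula for $b$, and $c_h=\delta^2(2q_h/\kappa_h+\ii p_h/2)$. Consequently,
\[
N_h=2\delta^2q_aq_b+O(\delta^4),\qquad
N_a=-\delta^3(4q_h/\kappa_h+\ii p_h)q_b+O(\delta^5),
\]
and symmetrically for $N_b$. As $\delta\to0$, the polynomial vector field converges coefficientwise to
\[
\dot q=F(q,U),\qquad \dot p=-\big(2K\mathbb I+D_qF(q,U)^\top\big)p.
\]
The period map of this equation is $(q,p)\mapsto(\Phi(q,u),e^{-2K}\mathsf M(q,u)p)$. Here $\Phi$ is the period map of \eqref{eq:net}, and the smooth matrix $\mathsf M$ does not depend on $K$. Let $K\to\infty$ and apply Lemma~\ref{lem:comp}(b).
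\end{proof}

A \emph{program} is an equation $\dot w=F(w,U)$ whose right side is computed by a finite list of instructions. Each instruction forms a product or a real linear combination of two quantities. These may be states, sources, or results of earlier instructions. The \emph{size} of the program is the number of states plus the number of instructions.

\begin{lemma}[Programs as networks]\label{lem:prog}
Every program of size $s$ is emulated by networks with $n_v+n_l\le11s-5$.
\end{lemma}

\begin{proof}
Replace each product $g=g'g''$ by the six instructions
\[
a'=g',\qquad b'=g'',\qquad a=a',\qquad b=b',\qquad h=ab,\qquad g=h.
\]
Also pass each component of $F$ through two successive copying instructions.

Now go through the instructions in order. Replace each instruction $g=\Gamma$ by a new state obeying $\dot g=\Lambda(\Gamma-g)$, with a new parameter $\Lambda$ each time. When it is treated, $\Gamma$ depends only on sources and existing states, so Lemma~\ref{lem:fast} applies. Finally, rescale each $h$ so that $ab$ has coefficient one in its equation. The result has the form \eqref{eq:net}.

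Links between instructions run from earlier to later ones. An original state reads only its second copy, which reads only the first copy. This gives (N1). The members $a,b,h$ of a triple are linked only to $a',b',g$, respectively, which gives (N2) and (N3).

Counting variables and links together, a product contributes $11$, a linear combination at most $3$, and an original state with its copies $6$. There is at least one state, so the bound follows.
\end{proof}

\subsection{Proving the Universality of ESNs with Feedback}

It remains to find programs for a given target whose size does not grow with the accuracy. We use Kronecker's theorem: if $\lambda_1,\dots,\lambda_N\in\R$ are linearly independent over $\mathbb Q$, then $\{(e^{\ii\lambda_1t},\dots,e^{\ii\lambda_Nt}):t\in\R\}$ is dense in the torus.

\begin{lemma}[Universal programs of linear size]\label{lem:small}
Programs of size at most $30(m+1)$ emulate every $C^1$ map $\Phi:\R^m\times\R\to\R^m$.
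\end{lemma}

\begin{proof}
Write $y=(z,u)$, and let $\mathcal Q\subset\R^{m+1}$ be a cube containing the given compact set. Fix real numbers $\lambda_1,\dots,\lambda_{m+1}$ that are independent over $\mathbb Q$. Define
\[
E_t(y)=\exp\Big(\sum_jy_j(e^{\lambda_jt}-1)\Big),\qquad0\le t\le1.
\]

These functions span a dense subspace of $C^1(\mathcal Q)$. Indeed, let a continuous linear functional $\ell$ annihilate them, and extend it complex linearly. The function $H(\xi)=\ell(\exp\sum_jy_j(\xi_j-1))$ is entire on $\mathbb C^{m+1}$. It vanishes at $(e^{\lambda_jt})_j$ for $t\in[0,1]$, hence for all complex $t$. Taking $t$ imaginary shows that $H$ vanishes on the unit torus, so $H=0$ by Cauchy's formula. Differentiating at $\xi=(1,\dots,1)$ shows that $\ell$ annihilates all polynomials. Thus $\ell=0$.

The map $t\mapsto E_t$ is continuous into $C^1(\mathcal Q)$. For large $N$ and $\bar w$, we can therefore approximate each component $\Phi_i$ by
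\[
\bar w\sum_{l=1}^Nw_{il}E_{t_l},\qquad t_l=\frac{2l-1}{2N},\qquad |w_{il}|\le1.
\]
The numbers $e^{t_l}$ are distinct powers of the transcendental number $e^{1/(2N)}$, so they are independent over $\mathbb Q$. Hence there are real $a_i$ for which $\cos(a_ie^{t_l})$ is as close as we wish to $w_{il}$, for all $l$.

Let $\pi_\beta(t)$ be the multiple of $\exp(-\beta\cos2\pi Nt)$ with integral $\bar wN$ on $[0,1]$. As $\beta\to\infty$, the measure $\pi_\beta\,dt$ converges weakly to point masses of weight $\bar w$ at the $t_l$. It follows that
\begin{equation}\label{eq:formula}
\tilde\Phi_i(y)=\int_0^1\cos(a_ie^t)\,\pi_\beta(t)\,E_t(y)\,dt
\end{equation}
can be made arbitrarily close to $\Phi_i$ in $C^1(\mathcal Q)$.

This integral is computed by the following equation $w'=F(w)$, which has $4m+5$ states:
\begin{gather*}
Y_j'=\lambda_jY_j,\qquad C_0'=-2\pi NS_0,\qquad S_0'=2\pi NC_0,\qquad \varrho'=\varrho,\\
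E'=E\Big(\sum_j\lambda_jY_j+2\pi N\beta S_0\Big),\\
C_i'=-a_i\varrho S_i,\qquad S_i'=a_i\varrho C_i,\qquad g_i'=C_iE\qquad(1\le i\le m).
\end{gather*}
Each group of equations is linear once the preceding groups are solved, so all solutions are global. Let $w^0(y)$ be the initial state given by
\[
Y=y,\quad(C_0,S_0)=(1,0),\quad\varrho=1,\quad E=\pi_\beta(0),\quad C_i+\ii S_i=e^{\ii a_i},\quad g=0.
\]
From this state we get $E(t)=\pi_\beta(t)E_t(y)$ and $C_i(t)=\cos(a_ie^t)$, so $g(1)=\tilde\Phi(y)$.

Now consider the program
\[
\dot w=\Lambda\chi_1\,\big(w^0(z,u)-w\big)+\chi_2F(w),\qquad \dot z=\Lambda\chi_3\,(g-z).
\]
The first third of the period sends $w$ to $w^0+e^{-\Lambda}(w-w^0)$. The second applies the time-one map of $F$. The last sends $z$ to $g+e^{-\Lambda}(z-g)$. As $\Lambda\to\infty$, the period map converges with its derivatives to a map that is independent of $w$ and has $z$-component $\tilde\Phi(z,u)$. By Lemma~\ref{lem:comp}(b), these programs emulate $\tilde\Phi$.

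The program has $5m+5$ states. Computing $F$ takes $7m+5$ instructions. Each component of $\dot w$ takes four more, and each component of $\dot z$ takes two. The size is therefore $30m+30$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
By Lemmas \ref{lem:prog} and \ref{lem:net}, a program of size $s$ is emulated by resonant systems with $\#\Omega\le44s$. By Lemma~\ref{lem:avg}, it is then emulated by equations \eqref{eq:square} of order at most $88s$. By Lemma~\ref{lem:square}, it is emulated by the frame maps of any nondegenerate reservoir with $n\ge88s$, with $V$ as close to $V_0$ as we wish. Lemma~\ref{lem:small} allows $s=30(m+1)$, which gives the bound $2640(m+1)$. The last assertion is Lemma~\ref{lem:generic}.
\end{proof}

Only Lemma~\ref{lem:small} stores information in the digits of real numbers. A target that is already given as a program of size $s$ needs no such encoding. It is emulated directly with $88s$ nodes, and its coefficients set the damping rates of the pumps.

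\subsection{Comparison with the Whole Class of Trained Networks}

Emulation of the frame map carries over to the outputs. For convergent targets it also preserves the forgetting of initial states, on which reservoir computing relies.

\begin{corollary}[Uniform tracking and the echo state property]\label{cor:track}
Fix a nondegenerate reservoir with $n\ge2640(m+1)$. Let $z_{j+1}=\Phi(z_j,u_j)$, $z_0=0$, be a $C^1$ target of dimension $m$. Let its output $y_j$ be an affine function of $z_j$, and let $\varepsilon>0$.

\textup{(a)} For every $N$ there are $V,\eta,R,M,W,C$ such that the reservoir, started at $x^*$, satisfies
\begin{equation}\label{eq:track}
|W^\top x_{Rj}+C-y_j|\le\varepsilon
\end{equation}
for all data sequences in $I$ and all $j\le N$.

\textup{(b)} Suppose that $\Phi(\mathcal Z\times I)\subset\operatorname{int}\mathcal Z$ for a compact convex neighborhood $\mathcal Z$ of $0$. Suppose also that, for some $L$, every composition of $L$ maps $\Phi(\cdot,u)$, with arbitrary inputs in $I$, has derivative of norm at most $1/2$ on $\mathcal Z$. Then \eqref{eq:track} can be achieved for all $j\ge0$ at once. Moreover, $x^*$ has a compact neighborhood $\mathcal N$ that each frame maps into its interior. Any two trajectories starting in $\mathcal N$ with the same data approach each other exponentially.
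\end{corollary}

\begin{proof}
Let $\hat\Psi$ be the conjugated frame map in \eqref{eq:emul}, with tolerance $\varepsilon'$, and put $\hat\Phi(z,\zeta,u)=(\Phi(z,u),0)$. Choose $W,C$ to apply the target's output function to the $z$-component of $T^{-1}(x-x^*)$. Let $e_j$ be the distance between the trajectories of $\hat\Psi$ and $\hat\Phi$ that start at zero. It suffices to make $e_j$ small.

(a) Take $\mathcal K$ to be the product of $I$ with a ball containing the unit neighborhood of all states reachable in at most $N$ steps. As long as $e_j\le1$, we have $e_{j+1}\le ce_j+\varepsilon'$, where $c$ is a Lipschitz constant of $\Phi$ on $\mathcal K$. Take $\varepsilon'$ small.

(b) Take $\mathcal K=\mathcal Z\times I$ and $\mathcal D=\mathcal Z\times[-1,1]^{n-m}$. For small $\varepsilon'$, the map $\hat\Psi(\cdot,u)$ sends $\mathcal D$ into its interior. By the chain rule and uniform continuity of $D_z\Phi$, the $L$-fold compositions of $\hat\Psi$ and $\hat\Phi$ differ by $o(1)$ in $C^1(\mathcal D)$ as $\varepsilon'\to0$, uniformly in the data. Since $\mathcal D$ is convex, those of $\hat\Psi$ are eventually $3/4$-Lipschitz. This proves the assertions about $\mathcal N=x^*+T\mathcal D$. Finally, $e_{j+L}\le e_j/2+o(1)$ and $e_0,\dots,e_{L-1}=o(1)$, so $\sup_je_j=o(1)$.
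\end{proof}

Part (b) covers every network $z_{j+1}=\sigma(A'z_j+B'u_j+b')$ with $m$ nodes and $\|A'\|<4$, however its weights were trained: take $\mathcal Z=[-1,1]^m$. One random ESN with $O(m)$ nodes thus reproduces all of them for all time. No special initialization is needed, because with zero input and the loop open the ESN enters $\mathcal N$ from every state.

The emulated memory need not fade. Encode the states of a finite automaton by integers, with initial state $0$, and its letters by points of $I$. Choose a smooth scalar $\Phi$ that equals the next state whenever $z$ is within $1/4$ of the current state. With $\varepsilon=1/4$ in \eqref{eq:emul}, induction shows that the rounded readout follows the automaton forever.

\section{Limits of ESNs with Feedback}\label{sec:limits}

The linear growth of $n$ in Theorem~\ref{thm:main} cannot be avoided, even for convergent linear targets.

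\begin{proposition}[Necessity of $m$ nodes]
If $n<m$, then no reservoir of dimension $n$, with any feedback and readout, tracks the delay line $y_j=u_{j-m}$ with error less than $1$ for all data.
\end{proposition}

\begin{proof}
The state $x_{Rm}\in\R^n$ is a continuous function of $(u_0,\dots,u_{m-1})$. By the Borsuk--Ulam theorem, two antipodal points on the boundary of $I^m$ give the same state. Continue both sequences with zeros. The readouts then agree in frames $m,\dots,2m-1$. In one of these frames the two target values are $1$ and $-1$.
\end{proof}

The delay line has dimension $m$, and it satisfies the hypotheses of Corollary~\ref{cor:track}(b) with $\mathcal Z=\prod_{i=1}^m[-i-1,i+1]$ and $L=m$.

In \cite{ENS}, convergence is enforced during training by the condition $\|A+BV^\top\|<4$. This condition rules out universality, so it had to be replaced by a local one. The case $V=0$ below also shows that the mask alone does not give Theorem~\ref{thm:main}.

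\begin{proposition}[The singular value test prevents universality]
Let $n\ge2$ and $\|A\|/4<\lambda^2<1$. The frame maps of an ESN with $\|A+BV^\top\|<4$ do not emulate the convergent system $\Phi(z,u)=\lambda z$ on $\R^2$.
\end{proposition}

\begin{proof}
Since $BV^\top$ has rank at most one, the second singular value of $A+BV^\top$ is at most $\|A\|$. As $\sigma'\le1/4$, the second exterior power of the Jacobian of one step has spectral norm at most $\|A\|/4<1$. The same bound holds for a frame. The product of the two largest eigenvalue moduli of $D_x\Psi$ is therefore at most $\|A\|/4$. By continuity of eigenvalues, \eqref{eq:emul} would force this product to tend to $\lambda^2$ as $\varepsilon\to0$.
\end{proof}

\section{Discussion and Conclusion}\label{sec:end}

We have shown that the feedback loop of \cite{ENS} makes almost every fixed ESN a universal emulator for systems of proportional dimension. The hypotheses involve only the first two derivatives of $f$ at one rest point, so they also apply to reservoirs that are not neural networks. A controllable linear part lets the feedback place the poles, and a single nonzero quadratic coefficient supplies all the nonlinearity. In particular, the nonlinear feedback and readout of \cite{MJS} can both be made linear, if one accepts approximate emulation, a masked input and a constant factor in dimension.

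The construction uses small signals, long frames and a badly conditioned readout. It does not show that gradient descent finds these gains, and it does not explain the improvements measured in \cite{ENS} with ten nodes and no mask. Some loss of precision is inherent in formula \eqref{eq:formula}, which stores an arbitrary function in finitely many real numbers. For the same reason, the small number of trained parameters does not by itself imply good generalization.

Three questions remain open. The first is whether the mask can be removed, with the reservoir generating its own carriers. The second is whether convergent targets admit emulators that converge from every initial state. The third is how the frame length and the precision must grow with the size of the target program. The last of these will determine how much of this universality a physical device can use.

\end{document}
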